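# A SQUARE-ROOT LAW FOR DECORRELATING UNDERSPREAD PROCESSES WITH A FIXED GABOR WINDOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gabor-based estimation of the Wigner-Ville spectrum treats the Gabor coefficients of an underspread process as uncorrelated. We ask how accurate an undersampled grid can make this approximation. The grid constants $T,F$ and the window are held fixed while the correlation spread $s$ tends to zero. We prove that the best exponent $e$ for which the worst-case residual correlation is $O(s^e)$ lies between $2\sqrt{TF}-3$ and $\sqrt{8TF}$. The upper bound holds for every square-integrable window, and the lower bound is achieved by smooth windows of finite length. For Schwartz windows and noninteger $TF<4$, the best exponent is exactly $\lfloor TF\rfloor$.

***Index Terms*—** Nonstationary spectral estimation, underspread processes, Gabor analysis, ambiguity function, Strang-Fix conditions

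## 1. INTRODUCTION

Gabor analysis approximately decorrelates an underspread random process. Jung, Tauböck, and Hlawatsch [1] base a compressive estimator of the Wigner-Ville spectrum (WVS) on this property, which is their approximation A2. They remark that A2 improves when the correlation spread decreases and when the time-frequency (TF) grid becomes coarser. Since a coarser grid also increases the variance of their estimator, one would like to know how much decorrelation a given grid product $TF$ can buy.

The residual correlation is governed by the ambiguity function of the window,

$$A_g(\tau,\nu)\triangleq\int g\Big(t+\frac\tau2\Big)\,g^*\Big(t-\frac\tau2\Big)\,e^{-j2\pi\nu t}\,dt ,$$

near the nonzero grid points. The same quantity governs interference in multicarrier systems with a matched receiver. Error bounds and pulse optimization methods for these settings are given in [2–4]. A Schwartz window whose grid shifts are orthonormal gives an error that is at most linear in the spread $s$ (cf. [5]). At $TF=1$, Kama [6] recently determined the sharp $s\log(1/s)$ behavior of the mean interference for orthonormal bases.

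Higher powers of $s$ require multiple zeros on the grid. With two *different* windows this is a linear problem. By the interpolation theorem of Brekke and Seip [7], a cross-ambiguity function can have $n$-fold zeros at all nonzero grid points, without vanishing at the origin, as soon as $TF>n$. However, the covariance of the Gabor coefficients involves the *same* window twice, so the conditions are quadratic. To our knowledge, the achievable order has not been studied in this case.

We show that, with a single window, the grid product needed for order $n$ is quadratic in $n$. Section 2 defines the decorrelation exponent and states the result. Section 3 constructs windows of order $n$ for $TF\approx n^2/4$. Section 4 proves that about $n^2/8$ is necessary. Section 5 treats moderately undersampled grids.

## 2. CORRELATION OF THE GABOR COEFFICIENTS

Write $z=(\tau,\nu)$ and $(\mathbf S_zg)(t)\triangleq g(t-\tau)e^{j2\pi\nu(t-\tau/2)}$, so that $A_g(z)=\langle g,\mathbf S_zg\rangle$. Let $\Lambda\triangleq T\mathbb Z\times F\mathbb Z$ and $\Lambda'\triangleq\Lambda\setminus\{0\}$. A *window* is any $g\in L^2(\mathbb R)$ with $\|g\|_2=1$.

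We use the model of [1]. The process $X(t)$ has zero mean, finite nonzero mean energy, WVS $\overline W_X$, and expected ambiguity function $\bar A_X\triangleq\mathrm E\{A_X\}$. The latter vanishes outside $\mathcal S=[-\tau_{\max},\tau_{\max}]\times[-\nu_{\max},\nu_{\max}]$. This rectangle is matched to the grid, $\tau_{\max}/\nu_{\max}=T/F$, and its area is the spread $s\le 1/(TF)$. Up to phase factors, the Gabor coefficients are $c_\lambda\triangleq\langle X,\mathbf S_\lambda g\rangle$, $\lambda\in\Lambda$.

### 2.1. Definition of the Decorrelation Exponent

The correlation operator of $X$ is $\int\bar A_X(z)\mathbf S_z\,dz$. Hence, for $\mu=(kT,lF)$,

$$\big|\mathrm E\{c_{\mu+\lambda}c_\mu^*\}\big|=\Big|\int\bar A_X(z)\,\langle\mathbf S_zg,\mathbf S_\lambda g\rangle\,e^{j2\pi(\nu kT-\tau lF)}\,dz\Big| .$$

Parseval's identity on the rectangle $|\tau|\le1/(2F)$, $|\nu|\le1/(2T)$, which contains $\mathcal S$, gives

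$$\frac{\sum_{\lambda\ne\mu}|\mathrm E\{c_\lambda c_\mu^*\}|^2}{\sum_\lambda\overline W_X^2(\lambda)}=\frac{\int I_g(z)\,|\bar A_X(z)|^2dz}{\int|\bar A_X(z)|^2dz},\qquad I_g(z)\triangleq\sum_{\lambda\in\Lambda'}|A_g(z-\lambda)|^2. \tag{1}$$

This ratio measures the failure of A2. It equals the sum of TF correlation moments in the last term of the error bound [1, Eq. (17)].

Let $\rho_g(s)$ be the supremum of (1) over all processes in the model. The *decorrelation exponent* of the grid is

$$e(TF)\triangleq\sup\big\{e:\ \rho_g(s)=O(s^e)\text{ as }s\to0\text{ for some window }g\big\}.$$

The window may depend on $T,F$ but not on $s$. By dilation, only the product $TF$ matters.

For small $s$,

$$\tfrac15\sup_{\mathcal S}I_g\ \le\ \rho_g(s)\ \le\ \sup_{\mathcal S}I_g . \tag{2}$$

The upper bound follows from (1). For the lower bound, take an interior point $z_0\neq0$ of $\mathcal S$ and a narrow product $\chi_0$ of two triangular functions with $\chi_0(0)=1$. Then $\chi(z)=\chi_0(z)+\frac12\chi_0(z-z_0)+\frac12\chi_0(z+z_0)$ is a characteristic function. A Gaussian window $\varphi$ with a suitable random TF shift and an independent uniform phase therefore has $\bar A_X=\chi A_\varphi$.

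For small $s$, we have $a\triangleq|A_\varphi(z_0)|^2\ge1/2$. As $\chi_0$ narrows, the fraction $a/(2+a)\ge1/5$ of $\int|\bar A_X|^2$ concentrates at $\pm z_0$. Since $I_g$ is even and lower semicontinuous, (2) follows.

### 2.2. Bounds on the Decorrelation Exponent

For integers $m\ge0$ and $n\ge1$, define

$$N_m\triangleq\frac{(m+1)(m+2)}2,\qquad d_n\triangleq\begin{cases}n,&n\le3\\ \lfloor n^2/4\rfloor+n-2,&n\ge4.\end{cases}$$

**Theorem.**

*(a) If $TF>d_n$, there is a smooth, compactly supported window with $\rho_g(s)=O(s^n)$.*

*(b) If $TF<N_m$, every window satisfies $\liminf_{s\to0}\rho_g(s)/s^{2m}>0$.*

*(c) If $TF<N_m+1$, every Schwartz window satisfies $\liminf_{s\to0}\rho_g(s)/s^{2m+1}>0$.*

*Consequently,*

$$2\sqrt{TF}-3\ \le\ e(TF)\ \le\ \sqrt{8TF+1}-1 . \tag{3}$$

To obtain the lower bound in (3), take the largest $n$ with $d_n<TF$ and use $TF\le d_{n+1}\le(n+3)^2/4$. If $TF\le1$, any Schwartz window gives exponent at least $0$. For the upper bound, the smallest $m$ with $N_m>TF$ satisfies $m(m+1)/2\le TF$.

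## 3. WINDOW DESIGN

We prove part (a). Dilate so that $F=1$ and $T>p\triangleq d_n$. We construct $g\in C_c^\infty$ such that all derivatives of $A_g$ of order less than $n$ vanish on $\Lambda'$. Since $A_g$ is a Schwartz function, Taylor's formula then gives $I_g(z)=O(|z|^{2n})$, and (2) gives (a).

The design conditions are quadratic versions of the Strang-Fix conditions [8]. As in Nash's approach to isometric embedding [9], we solve them by perturbing a nondegenerate approximate solution.

### 3.1. Definition of the Window

Let $\mathrm{Per}[f](t)\triangleq\sum_{l\in\mathbb Z}f(t+l)$. Since $T/p>1$, there is a real function $\gamma$ of Gevrey class 2, compactly supported in $(0,T/p)$, with $\mathrm{Per}[\gamma^2]=1$. (Divide a Gevrey bump by the square root of its periodized square.) The Fourier transforms of the functions $t^a\gamma^{(b)}\gamma^{(c)}$ then decay exponentially in $\sqrt{|f|}$.

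Given *nodes* $(x_i,y_i)\in\mathbb Z\times\mathbb R$, $i=1,\dots,p$, and a small $h>0$ with $1/h\in T\mathbb N$, set

$$g(t)\triangleq\sum_{i=1}^p\gamma\Big(t-\frac{x_i}h-\frac{(i-1)T}p\Big)\,\alpha_i(t)\,\exp\Big(\frac jh\int_0^t\zeta_i(t')\,dt'\Big). \tag{4}$$

The unknowns $\alpha_i\approx1$ and $\zeta_i\approx y_i$ are smooth, real, and 1-periodic. We normalize $g$ at the end.

The $p$ terms have compact supports that are shorter than $T$ and disjoint modulo $T$. Thus $A_g$ vanishes near every line $\tau=kT$, $k\ne0$, and only the points $(0,l)$ remain.

Let $D\triangleq-jh\,d/dt$ and $G_{a,b,c}\triangleq\mathrm{Per}[(ht)^aD^bg\,(D^cg)^*]$. The $l$th Fourier coefficient of $G_{a,b,0}$ is a nonzero multiple of $\partial_\nu^a\partial_\tau^b(e^{j\pi\tau\nu}A_g)(0,l)$. So it suffices that $G_{a,b,0}$ be constant for $a+b<n$. The product rule gives

$$G_{a,b+1,c}-G_{a,b,c+1}=DG_{a,b,c}+jh^2a\,G_{a-1,b,c},$$

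and we have $G_{a,b,c}^*=G_{a,c,b}$. By induction on $a+b+c$, it therefore suffices that

$$E_{a,b}\triangleq\mathrm{Re}\,G_{a,b_+,b_-}\ \text{ be constant for }a+b<n, \tag{5}$$

where $b_+\triangleq\lceil b/2\rceil$ and $b_-\triangleq\lfloor b/2\rfloor$.

On the support of the $i$th term, $ht=x_i+ht'$ with $t'\in(0,T)$. Expanding in $h$ gives $E=E^0+hE^1$, where

$$E^0_{a,b}=\sum_ix_i^a\,\mathrm{Re}\Big\{(\zeta_i+D)^{b_+}\alpha_i\cdot\big((\zeta_i+D)^{b_-}\alpha_i\big)^*\Big\}.$$

Both $E^0_{a,b}$ and $E^1_{a,b}$ are polynomials in the $D^r\alpha_i$ with $r\le b_+$ and the $D^r\zeta_i$ with $r<b_+$. The coefficients of $E^1$ are finite sums of translates of fixed periodic Gevrey functions, multiplied by nonnegative powers of $h$.

The derivative of $E^0$ at the constant point $\omega_0\triangleq(\alpha_i=1,\zeta_i=y_i)_i$ is a Fourier multiplier. To compute it, put $\eta=2\pi hl$ and perturb $(\alpha_i,\zeta_i)$ by $(\hat\alpha,\hat\zeta)e^{j2\pi lt}$, extending the derivative complex-linearly. The relative changes of $\alpha_i\exp(\pm\frac jh\int\zeta_i)$ are $(\hat\alpha\pm\hat\zeta/\eta)e^{j2\pi lt}$, apart from an irrelevant constant phase. Hence the multiplier $\mathbf B(\eta)$ has, in row $(a,b)$ and the columns of $\alpha_i$ and $\zeta_i$, the entries

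$$x_i^a\Big[\psi_b\big(y_i+\tfrac\eta2\big)+\psi_b\big(y_i-\tfrac\eta2\big)\Big],\qquad x_i^a\,\frac{\psi_b(y_i+\frac\eta2)-\psi_b(y_i-\frac\eta2)}\eta . \tag{6}$$

Here $\psi_b(y)\triangleq y^{b_+-b_-}(y^2-\eta^2/4)^{b_-}$ is monic of degree $b$. The entries are real even polynomials in $\eta$, and (6) extends to $\eta=0$ by continuity.

### 3.2. Choice of the Design Parameters

**Choice of the nodes.** We need two properties.

- (P1) For each $\eta\in\mathbb R$, no nonzero polynomial $q(x,y)$ of degree less than $n$ vanishes at all points $(x_i,y_i\pm\eta/2)$. For $\eta=0$, vanishing means $q=\partial_yq=0$.
- (P2) For either parity, the monomials $x^ay^{b_-}$ with $a+b<n$ and $b_+$ of that parity are linearly independent on the nodes.

The monomials in (P2) are distinct, because $b_-$ and the parity of $b_+$ determine $b$.

For $n\le3$, take the first $n$ of the nodes $(1,0),(2,0),(3,1)$. The cases $n=1,2$ are immediate. For $n=3$, (P2) concerns $\{1,x,x^2\}$ and $\{1,x,y\}$, and it holds. For (P1), write $q=cy^2+q_1(x)y+q_0(x)$. The sum of the two roots in $y$ gives $q_1(x_i)=-2cy_i$. Since $q_1$ is affine, $q_1=0$ and $c=0$. Then $q_0$ has three zeros, so $q=0$.

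For $n\ge4$, add to the nodes for $n-1$ the points $(n,2^r)$, $r=0,\dots,\lfloor n/2\rfloor$. This gives $d_n$ nodes. The nonzero differences of powers of 2 are all distinct. So, for $\eta\ne0$, at most two of the numbers $2^r\pm\eta/2$ coincide, leaving at least $2\lfloor n/2\rfloor+1\ge n$ different ones. For $\eta=0$ we count double zeros. In both cases, a polynomial $q$ that vanishes as in (P1) is divisible by $x-n$, and the quotient is zero by induction.

A combination of the monomials in (P2) has degree at most $\lfloor(n-1)/2\rfloor$ in $y$. If it vanishes on the nodes, it is also divisible by $x-n$. The quotient is a combination of the corresponding monomials for $n-1$, so it is zero.

**Choice of $\alpha_i$ and $\zeta_i$.** For $\sigma\ge0$, let $\mathcal A^\sigma$ be the space of 1-periodic functions with finite norm

$$\|f\|_\sigma\triangleq\sum_le^{|l|^{1/3}}(1+2\pi h|l|)^\sigma|\hat f_l| .$$

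Its elements are smooth, $\|f_1f_2\|_\sigma\le\|f_1\|_\sigma\|f_2\|_\sigma$, and $\|Df\|_\sigma\le\|f\|_{\sigma+1}$. In the manner of Douglis and Nirenberg [10], we assign different orders to the components:

$$\alpha_i\in\mathcal A^n,\qquad\zeta_i\in\mathcal A^{n-1},\qquad E_{a,b}\in\mathcal A^{n-b_+}.$$

Then $E^0$ and $E^1$ are polynomial maps between the real subspaces, with bounds that are uniform in $h\le1$.

These norms turn $\mathbf B(\eta)$ into the matrix $\widetilde{\mathbf B}(\eta)$ obtained by multiplying the two entries in (6) by $(1+|\eta|)^{-b_+}$ and $(1+|\eta|)^{1-b_+}$, respectively. The polynomials $x^a\psi_b(y)$ with $a+b<n$ form a basis of the polynomials of degree less than $n$. By (P1), $\widetilde{\mathbf B}(\eta)$ thus has full row rank for finite $\eta$.

As a polynomial in $\eta$, $\psi_b(y+\eta/2)$ has leading term $2^{b_--b_+}y^{b_-}\eta^{b_+}$. So $\widetilde{\mathbf B}(\eta)$ converges as $|\eta|\to\infty$. Row $(a,b)$ of the limit is a nonzero multiple of $(x_i^ay_i^{b_-})_i$, placed in the $\alpha$ columns if $b_+$ is even and in the $\zeta$ columns if $b_+$ is odd. By (P2), the limit also has full row rank.

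The pseudoinverse of $\widetilde{\mathbf B}(\eta)$ is therefore bounded on $\mathbb R$. It is also real and even. Undoing the weights, we obtain a right inverse $R$ of the derivative of $E^0$ that preserves real functions and is bounded uniformly in $h$.

The equation $E(\omega_0+Rf)=E^0(\omega_0)$ now reads

$$f=-hE^1(\omega_0+Rf)-H(Rf),$$

where $H$ collects the terms of degree at least two in the expansion of $E^0$ at $\omega_0$. For a sufficiently large constant $C$ and small $h$, the right-hand side maps the ball $\|f\|\le Ch$ into itself with Lipschitz constant $O(h)$. It has a fixed point. Since $E^0(\omega_0)$ is constant, (5) holds. Finally, $\|g\|_2^2=E_{0,0}=p$, so $g/\sqrt p$ is the required window. ∎

## 4. PERFORMANCE LIMIT

We now prove part (b). An operator $L=\sum\ell_{a,b}\,t^a\partial_t^b$ with complex coefficients has *degree* $\max\{a+b:\ell_{a,b}\ne0\}$. The operators of degree at most $m$ form a space of dimension $N_m$.

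If these operators act independently on $g$, a dimension count gives $TF\ge N_m$. They need not do so: for a Gaussian, they generate only $m+1$ dimensions. The main task is to show that a window that decorrelates well cannot degenerate in this way.

Let $\delta(\epsilon)\triangleq\sup_{|z|\le\epsilon}\sqrt{I_g(z)}$. If the limit inferior in (b) is zero, then (2) gives

$$\delta(\epsilon)=o(\epsilon^{2m})\quad\text{along a sequence }\epsilon\to0. \tag{7}$$

**Proposition.** *If a window satisfies (7), then $Lg\ne0$ as a distribution for every nonzero $L$ of degree at most $m$.*

We first deduce (b) and then prove the proposition.

### 4.1. Dimension Count

Any orthonormal $u_1,\dots,u_N\in L^2(\mathbb R)$ obey the following lattice form of Welch's bound [11]:

$$\sum_{\lambda\in\Lambda'}\sum_{i,i'}|\langle u_i,\mathbf S_\lambda u_{i'}\rangle|^2\ \ge\ \frac{N^2}{TF}-N . \tag{8}$$

Indeed, let $\Pi$ project onto their span, and put $\beta(z)\triangleq\sum_{i,i'}|\langle u_i,\mathbf S_zu_{i'}\rangle|^2$. Then $\beta(0)=N$, and $\int\beta=N^2$ by Moyal's formula. Moreover, $\beta$ is positive definite, since $\beta(z-z')$ is the Hilbert-Schmidt product of $\mathbf S_z\Pi\mathbf S_z^{-1}$ and $\mathbf S_{z'}\Pi\mathbf S_{z'}^{-1}$. The $\Lambda$-periodization of $\beta(z)e^{-\theta|z|^2}$ is thus continuous with nonnegative Fourier coefficients. Its value at $0$ is at least its mean, and letting $\theta\downarrow0$ gives (8).

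Let $\chi$ be a smooth bump with integral 1 and support in $|z|\le1/2$, and let $\chi_\epsilon(z)\triangleq\epsilon^{-2}\chi(z/\epsilon)$. For a polynomial $q$ of degree at most $m$, define

$$u_q\triangleq\int\big[q(\partial_\tau,\partial_\nu)\chi_\epsilon\big](z)\,\mathbf S_zg\,dz .$$

As $\epsilon\to0$, $u_q$ tends to $L_qg$ in the sense of distributions, where $L_q\triangleq q(-\partial_\tau,-\partial_\nu)\mathbf S_z|_{z=0}$. The top-degree part of $L_q$ is that of $q(\partial_t,-j2\pi t)$. So the proposition gives $L_qg\neq0$ for $q\ne0$. By compactness of the unit sphere of polynomials, $\|u_q\|_2\ge c\|q\|$ for some $c>0$ and all small $\epsilon$.

We can therefore choose $N_m$ orthonormal functions $u_{q_i}$ with $\|q_i\|\le1/c$. We have $\|q_i(\partial)\chi_\epsilon\|_1=O(\epsilon^{-m})$ and $|\langle\mathbf S_zg,\mathbf S_\lambda\mathbf S_{z'}g\rangle|=|A_g(\lambda+z'-z)|$. By Minkowski's inequality, the left-hand side of (8) is $O(\epsilon^{-4m}\delta^2(\epsilon))$. This tends to zero along the sequence in (7). Hence $TF\ge N_m$, which proves (b) given the proposition.

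### 4.2. Multiple Zeros of the Ambiguity Function

**Lemma.** *Let a window satisfy $Lg=0$, where $L$ has degree $k\ge1$. There is a nonzero polynomial $w(\tau,\nu)$ such that $A_g$ is smooth on $\Omega\triangleq\{z\in\mathbb R^2:w(z)\ne0\}$. If all derivatives of $A_g$ of order at most $2k-2$ vanish at a point of $\Omega$, then $A_g$ vanishes on the component of $\Omega$ containing that point.*

The order $2k-2$ is the classical degree bound for the intersection of two plane curves of degree $k$. Its linear growth in $k$ is essential for (3).

**Two differential equations.** The function $A_g$ arises from $g(t_1)g^*(t_2)$ by a linear substitution and a partial Fourier transform. Thus $PA_g=QA_g=0$, where

$$P\triangleq L\Big(\tfrac j{2\pi}\partial_\nu+\tfrac\tau2,\ j\pi\nu+\partial_\tau\Big),\qquad Q\triangleq\bar L\Big(\tfrac j{2\pi}\partial_\nu-\tfrac\tau2,\ j\pi\nu-\partial_\tau\Big).$$

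The arguments replace $t$ and $\partial_t$, and $\bar L$ has conjugated coefficients. The operators $P,Q$ commute, have order $k$, and have constant principal symbols.

The same transformation identifies the ring $\mathcal W$ of differential operators in $(\tau,\nu)$ with polynomial coefficients with $\mathcal W_1\otimes\mathcal W_1$, where $\mathcal W_1$ is the corresponding ring in one variable. Here $P=L\otimes1$ and $Q=1\otimes\bar L$. Consequently,

$$\mathcal WP\cap\mathcal WQ=\mathcal W_1L\otimes\mathcal W_1\bar L=\mathcal WPQ .$$

Let $\mathcal D$ be the ring of differential operators with coefficients in the field $\mathbb K\triangleq\mathbb C(\tau,\nu)$. It has no zero divisors, and orders add under multiplication. Clearing denominators on the left shows that, in $\mathcal D$,

$$UP+VQ=0\quad\Longrightarrow\quad U=CQ,\ \ V=-CP\ \text{ for some }C\in\mathcal D. \tag{9}$$

**Counting derivatives.** Let $\mathcal D_i$ consist of the operators of order at most $i$, with $\mathcal D_i=0$ for $i<0$. Put

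$$\mathcal J_i\triangleq\mathcal D_{i-k}P+\mathcal D_{i-k}Q,\qquad\mathcal J\triangleq\bigcup_i\mathcal J_i,\qquad\mathcal N_i\triangleq\mathcal D_i/\mathcal J_i .$$

By (9), for $i\ge2k-2$,

$$\dim_{\mathbb K}\mathcal N_i=\binom{i+2}2-2\binom{i-k+2}2+\binom{i-2k+2}2=k^2. \tag{10}$$

Let $\iota:\mathcal N_i\to\mathcal N_{i+1}$ be induced by inclusion. The elements killed by some power of $\iota$ form the subspace $\mathcal T_i\triangleq(\mathcal J\cap\mathcal D_i)/\mathcal J_i$. Filtering it by the kernels of these powers gives

$$\dim\mathcal T_i=\sum_{l\ge0}\dim\mathcal Z_{i,l},\qquad\mathcal Z_{i,l}\triangleq\iota^l\mathcal N_i\cap\ker\iota\ \subset\ \mathcal N_{i+l}.$$

We claim that $\dim\mathcal T_{i+1}\ge\dim\mathcal T_i$. Choose a constant directional derivative $\partial$ whose symbol does not divide the principal symbol of $Q$. Left multiplication by $\partial$ induces additive maps $\mathcal N_i\to\mathcal N_{i+1}$ that commute with $\iota$. They satisfy $\partial(fv)=f\,\partial v+(\partial f)\,\iota v$ for $f\in\mathbb K$. Hence $\partial$ maps $\mathcal Z_{i,l}$ to $\mathcal Z_{i+1,l}$ and is $\mathbb K$-linear there. It suffices to show that $\partial$ is injective on $\ker\iota$ in every degree.

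So let $Y=UP+VQ\in\mathcal D_i$ with $U,V\in\mathcal D_{i+1-k}$, and suppose that $\partial Y=U'P+V'Q$ with $U',V'\in\mathcal D_{i+1-k}$. By (9), $\partial U-U'\in\mathcal DQ$. Comparing symbols of order $i+2-k$ shows that the principal symbol of $Q$ divides the symbol of order $i+1-k$ of $U$. Thus $U=CQ+U''$ with $U''\in\mathcal D_{i-k}$, and

$$Y=U''P+(CP+V)Q .$$

Since $Y-U''P\in\mathcal D_i$, we have $CP+V\in\mathcal D_{i-k}$. So $Y\in\mathcal J_i$, which proves the claim.

**Unique continuation.** By (10) and the claim, the natural injection

$$\mathcal N_{2k-2}/\mathcal T_{2k-2}\longrightarrow\mathcal N_{2k-1}/\mathcal T_{2k-1}$$

is onto. Every derivative of order $2k-1$ therefore has the form $Y+UP+VQ$ with $Y\in\mathcal D_{2k-2}$ and $U,V\in\mathcal D$. Let $w$ be a common denominator of these finitely many identities.

On $\Omega$, the vector $\mathbf a$ of all distributional derivatives of $A_g$ of order at most $2k-2$ satisfies $\partial_\tau\mathbf a=\mathbf C_1\mathbf a$ and $\partial_\nu\mathbf a=\mathbf C_2\mathbf a$ with smooth matrices $\mathbf C_1,\mathbf C_2$. Bootstrapping shows that $\mathbf a$ is smooth. Uniqueness for linear ordinary differential equations along paths proves the lemma. ∎

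### 4.3. Proof of the Proposition

Suppose that (7) holds and $Lg=0$, where $L$ has degree $k\le m$. Necessarily $k\ge1$. By (7) and Taylor's formula, all derivatives of $A_g$ of order at most $2m$ vanish on $\Lambda'\cap\Omega$. The lemma gives

$$A_g=0\ \text{ on every component of }\Omega\text{ that meets }\Lambda'. \tag{11}$$

We use metaplectic covariance [12, Ch. 4]. For each $\mathbf M\in\mathrm{SL}_2(\mathbb R)$, there is a unitary $\mathbf U$ with $A_{\mathbf Ug}=A_g\circ\mathbf M$. Conjugation by $\mathbf U$ preserves the degree of $L$ and composes its top-degree symbol with $\mathbf M$. Examples are the Fourier transform and multiplication by a chirp. Properties (7) and (11) carry over to the lattice $\mathbf M^{-1}\Lambda$ and the polynomial $w\circ\mathbf M$.

**Reduction to a window of finite length.** The polynomial $w$ and the top-degree symbol of $L$ vanish identically on only finitely many lines through the origin. Choose a line through the origin and a point of $\Lambda'$ that is not among these, and rotate it onto the $\nu$ axis. The transformed window $g_1$ satisfies

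$$g_1^{(k)}=\sum_{b<k}p_b(t)\,g_1^{(b)},\qquad\deg p_b\le k-b .$$

Hence $g_1$ is entire. Gronwall's inequality for the vector $(g_1^{(b)}/r^b)_{b<k}$ on the disc $|t|\le r$ shows that its order is at most 2.

Both far ends of the $\nu$ axis lie in $\Omega$ and contain lattice points. By (11), $A_{g_1}(0,\cdot)$ has compact support. This function is the Fourier transform of $|g_1|^2$. So $\Gamma(t)\triangleq g_1(t)\,g_1(t^*)^*$ is entire, of exponential type, and bounded on $\mathbb R$.

We now use the factorization argument familiar from phase retrieval [13]. By Lindelöf's theorem [14, Sec. 2.10], a nonzero entire function of order at most 1 has exponential type if and only if its nonzero zeros $t_i$ satisfy

$$\#\{i:|t_i|\le r\}=O(r),\qquad\sum_{|t_i|\le r}\frac1{t_i}=O(1). \tag{12}$$

If it has exponential type and is bounded on $\mathbb R$, then also $\sum|\mathrm{Im}(1/t_i)|<\infty$ [14, Sec. 6.3].

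The zeros of $\Gamma$ are those of $g_1$ and their conjugates. These facts therefore control the number of zeros of $g_1$ and both the real and imaginary parts of their sum in (12). So the zeros of $g_1$ satisfy (12), and Hadamard's factorization gives $g_1=e^{at^2}g_2$ with $g_2$ of exponential type. Since $\Gamma$ has order at most 1, $\mathrm{Re}\,a=0$.

Thus $g_2\in L^2(\mathbb R)$, and its Fourier transform $u$ has compact support by the Paley-Wiener theorem. The window $u$ is a metaplectic image of $g$. From now on, $\Lambda$, $w$, and $L$ denote the correspondingly transformed objects.

**Case 1: $\Lambda$ contains a point $(0,1/\Delta)$ with $\Delta>0$.** By (7), the Fourier transform of $|u|^2$ has zeros of order greater than $2m$ at all $l/\Delta$, $l\ne0$. So the $\Delta$-periodization of $t^a|u(t)|^2$ is constant almost everywhere for $a\le2m$. Writing $l=((t+l\Delta)-t)/\Delta$, we see that

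$$\sum_lq(l)\,|u(t+l\Delta)|^2 \tag{13}$$

agrees almost everywhere with a polynomial in $t$ whenever $\deg q\le2m$.

The function $u$ is real analytic except at the zeros of the leading coefficient of $L$, of which there are at most $m$. Let $t_0\triangleq\max\operatorname{supp}u$. Choose $q$ of degree at most $m$ with $q(0)=1$ and with $q(l)=0$ whenever $l\ne0$ and $t_0+l\Delta$ is such a zero.

Near $t_0$, the sum (13) is finite, and all its terms with $l\ne0$ are analytic. Hence $|u|^2$ agrees almost everywhere with an analytic function near $t_0$. It vanishes to the right of $t_0$, so it vanishes on a neighborhood of $t_0$. This contradicts the choice of $t_0$.

**Case 2: $\Lambda'$ does not meet the $\nu$ axis.** The $\tau$ coordinates of the lattice points are then dense in $\mathbb R$. Regard $w$ as a polynomial in $\nu$, and let $J$ be a compact interval of positive length on which its leading coefficient has no zero. For large $r$, the half-strips $J\times(r,\infty)$ and $J\times(-\infty,-r)$ lie in $\Omega$.

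Infinitely many lattice points have $\tau\in J$, so one of these half-strips meets $\Lambda'$. By (11), $A_u$ vanishes on it. Since $A_u(\tau,\cdot)$ is entire, it vanishes identically for $\tau\in J$. Such intervals cover all but finitely many $\tau$. By continuity $A_u\equiv0$, which contradicts $A_u(0)=1$.

This proves the proposition and hence part (b). ∎

## 5. MODERATELY UNDERSAMPLED GRIDS

**One additional dimension.** Part (c) follows from a commutator argument related to Battle's proof of the Balian-Low theorem [15]. Let $g$ be a Schwartz window for which the limit inferior in (c) is zero. By (2), all derivatives of $A_g$ of order at most $2m+1$ vanish on $\Lambda'$. Since conjugation by $\mathbf S_\lambda$ and taking adjoints preserve degrees,

$$\langle L_1g,\mathbf S_\lambda L_2g\rangle=0\quad\text{for }\lambda\in\Lambda',\ \ \deg L_1+\deg L_2\le2m+1. \tag{14}$$

By the proposition, $\mathcal V\triangleq\{Lg:\deg L\le m\}$ has an orthonormal basis $u_1,\dots,u_{N_m}$. Let $\Pi$ project onto $\mathcal V$. Put $K_\pm\triangleq t\mp\partial_t$ and $v_i^\pm\triangleq(1-\Pi)K_\pm u_i$.

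The operators $K_\pm$ are formal adjoints of each other, and $K_-K_+-K_+K_-=2$. The compressions $\Pi K_\pm\Pi$ have equal Hilbert-Schmidt norms. Therefore

$$\sum_i\big(\|v_i^+\|_2^2-\|v_i^-\|_2^2\big)=2N_m .$$

Fix an $i$ for which the summand, call it $c$, is positive.

The operator $K_-\mathbf S_\lambda K_+-K_+\mathbf S_\lambda K_-$ equals $\mathbf S_\lambda$ times an operator of degree at most 1. So (14) gives $\langle v_i^+,\mathbf S_\lambda v_i^+\rangle=\langle v_i^-,\mathbf S_\lambda v_i^-\rangle$ for $\lambda\in\Lambda'$. The Gram matrix of $\{\mathbf S_\lambda v_i^+\}$ thus exceeds that of $\{\mathbf S_\lambda v_i^-\}$ by $c$ times the identity. It is bounded because $v_i^+$ is a Schwartz function.

Hence $\{\mathbf S_\lambda v_i^+\}$ is a Riesz sequence. By (14) and the definition of $v_i^+$, it is orthogonal to every $\mathbf S_\mu\mathcal V$, $\mu\in\Lambda$. Symmetric orthogonalization yields a function $v$ in its closed span whose grid shifts are orthonormal. For $u_1,\dots,u_{N_m},v$, the left-hand side of (8) is zero. Thus $TF\ge N_m+1$, which proves (c). ∎

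**Exact exponents.** Combine (a) for $n=1,2,3$ with (b) and (c) for $m=0,1$. For noninteger $TF<4$, the best exponent among Schwartz windows is then exactly $\lfloor TF\rfloor$. In particular, on the grid with $TF=1.125$ used in [1], no fixed Schwartz window achieves $\rho_g(s)=o(s)$. By (3), this linear pattern cannot persist. For example, at $TF=100$ the theorem gives $18\le e(TF)\le26$.

## 6. CONCLUSION

For a fixed window, the best order to which a Gabor transform decorrelates underspread processes grows like $\sqrt{TF}$. By (1) and (2), the same law holds for the worst-case interference of a multicarrier system that uses one fixed pulse at both ends.

The two bounds in (3) differ asymptotically by a factor $\sqrt2$, and we have not determined the sharp constant. The converse does not cover windows that are redesigned as $s\to0$. The windows (4) have large duration and bandwidth, so they establish the exponent without giving practical constants.
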